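# Duple Perturbation Robustness Costs an Extra Exponential in Low-rank MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank structure is expected to make robust reinforcement learning scale to large state spaces. We determine what it delivers under *duple perturbation*, where an adversary moves both the features and the factors of a rank-$d$ Markov decision process (MDP) and must leave a valid MDP. Perturbing both is one exponential harder than perturbing either.

With a single perturbation, an $\varepsilon$-optimal robust policy can be learned from $\tilde O(d/\varepsilon^4)$ samples, and a policy can be evaluated in time $(1/\varepsilon)^{O(d)}$. With both, at small radii, the worst-case sample complexity is $\varepsilon^{-d/2+O(1)}$. Evaluation then takes time $\exp((1/\varepsilon)^{\Theta(d)})$, where the lower bound assumes the Exponential Time Hypothesis. The separations persist at constant radius and accuracy, and evaluation is NP-hard from rank three on.

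The cause is that the two perturbations act as the dual potentials of an optimal transport problem. Fixing a convex feature domain removes the extra exponential while still letting both features and factors move.

## 1 Introduction

Robust MDPs protect a policy against model error by scoring it on the worst model in an ambiguity set [2, 3]. Low-rank MDPs, whose kernels have the form $\langle\phi(s,a),\mu(s')\rangle$ with vectors in $\mathbb R^d$, can be learned at a cost polynomial in $d$, however many states there are [4, 5]. One would like to have both properties at once.

This is possible when the features are fixed points of a simplex and only the factors are uncertain [6, 7, 8]. Hu, Ma, Dai and Li [1] pointed out that features are uncertain too, and defined the set of valid low-rank MDPs whose features and factors both lie near their nominal values. Because its validity constraints are nonconvex, they optimized a relaxed objective, up to an error linear in the radii. The original problem remained open:

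> *How many samples, and how much time, does it take to be robust against all valid perturbations of both features and factors?*

We answer both parts. The table treats the horizon, the number of actions and the norm bound as constants.

| Perturbed | Samples to plan | Time to evaluate a policy |
|---|---|---|
| Features only, or factors only | $\tilde O(d/\varepsilon^4)$ | $(1/\varepsilon)^{O(d)}$ |
| Both, within a fixed feature domain | $\tilde O(d/\varepsilon^4)$ | $(1/\varepsilon)^{O(d)}$ |
| Both, freely (small radii) | $\Theta(1/\varepsilon)^{d/2+O(1)}$ | $\exp((1/\varepsilon)^{\Theta(d)})$ |

- We prove an unconditional sample lower bound (Theorem 1). At a constant radius, already at horizon two, reducing the error to a small fraction of the radius takes $2^{\Omega(d)}$ samples. Thus no sample-efficient method removes the error linear in the radius.
- We prove that evaluation is NP-hard at rank three and horizon three. Under the Exponential Time Hypothesis (ETH) it needs time doubly exponential in the rank (Theorem 2).
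- We give one algorithm that attains every upper bound in the table (Theorem 3). It solves the unrelaxed problem to any accuracy, with a sample size independent of the number of states.

### 1.1 Related Work

**Robust MDPs.** Evaluation over general non-rectangular sets is NP-hard [9]. This holds even with one factor, for stationary polytopic sets and rewards that depend on the next state [10]. Policy optimization is NP-hard for finite sets of models [11], and the sets compatible with dynamic programming are characterized in [12]. Our sets are Euclidean balls, independent across steps, and coupled only by the requirement that the model be an MDP.

**Robust RL in large state spaces.** Polynomial sample bounds are known for $d$-rectangular sets [7, 8] and for rectangular mixtures of generating kernels [13]. The closest work is [1], from which we take the ambiguity set and the idea of tracking the mean feature. We know of no earlier sample bound, upper or lower, for its unrelaxed problem.

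**Techniques.** Viewing a nonnegative matrix through a convex set and its dual is standard in the theory of cone factorizations [14]. The rate $n^{-2/d}$ is familiar from quadratic optimal transport [15, 16]. We use the polytope approximation of Dudley and of Bronshtein and Ivanov [17, 18], a compression argument in the style of [19], and the Max-Cut encoding of Alon and Naor [20].

## 2 Preliminaries

**Notations.** The norm $\|\cdot\|$ is Euclidean, $\mathbb B$ is its unit ball, and $e_1,\dots,e_d$ is the standard basis. We write $x_-=\max(-x,0)$. The letters $c,C$ and the symbol $O(\cdot)$ refer to absolute constants.

**Low-rank MDPs.** There are finite layers $\mathcal S_1,\dots,\mathcal S_{H+1}$ with $S$ states in total, $A$ actions, and an initial distribution $\rho$. As in [21], we write the factors as $\mu_h=q_h\psi_h$, for a base distribution $q_h$ with full support on $\mathcal S_{h+1}$:

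$$\mathbb P_h(s'|s,a)=q_h(s')\langle\phi_h(s,a),\psi_h(s')\rangle,\qquad r_h(s,a)=\langle\phi_h(s,a),\nu_h\rangle .$$

Put $q_0=\rho$ and $\bar\psi_h=\mathbb E_{q_h}\psi_h$. A pair $(\phi_h,\psi_h)$ is *valid* if

$$\langle\phi_h(s,a),\psi_h(s')\rangle\ge0,\qquad\langle\phi_h(s,a),\bar\psi_h\rangle=1\qquad\text{for all }s,a,s'.\tag{1}$$

Policies are randomized and Markov, as in [1]. The nominal model $(\phi^\circ,\psi^\circ,\nu^\circ)$ is valid, and the perturbation radii are $R_\phi,R_\psi,R_\nu$.

**Assumption 1 (bounded norms).** For some $B\ge1$, all of $\|\phi_h^\circ(s,a)\|+R_\phi$, $\|\psi_h^\circ(s')\|+R_\psi$ and $\|\nu_h^\circ\|+R_\nu$ are at most $B$.

**Sampling.** The planner knows the nominal representation $(\phi^\circ,\psi^\circ,\bar\psi^\circ,\nu^\circ)$, but not the base distributions. A sample is a draw from some $q_h$, or from $\mathbb P_h^\circ(\cdot|s,a)$ at a pair of its choice. The formulation in [1] has uniform $q_h$, and Appendix B.4 transfers both lower bounds to it.

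## 3 Robust Low-Rank MDPs with Free and Anchored Duple Perturbation

### 3.1 The Two Ambiguity Sets

The *free* set $\mathcal M_h$ consists of all valid pairs with

$$\|\phi_h(s,a)-\phi^\circ_h(s,a)\|\le R_\phi,\qquad\|\psi_h(s')-\psi^\circ_h(s')\|\le R_\psi\qquad\text{for all }s,a,s'.$$

For every step, the adversary picks a pair in $\mathcal M_h$ and a vector $\nu_h$ within $R_\nu$ of $\nu_h^\circ$. This is the $(\phi,\mu,\nu)$-rectangular set of [1]. The robust value $\widetilde V^\pi$ is the least expected return of $\pi$ over these choices, and $\widetilde V^*=\max_\pi\widetilde V^\pi$. All state-action pairs share the factors, so a Bellman recursion that minimizes separately at each pair only gives a lower bound on $\widetilde V^\pi$.

Let $K_h\subseteq B\mathbb B$ be a known compact convex set. A pair is *anchored at $K_h$* if all its features lie in $K_h$, and (1) holds with $\phi_h(s,a)$ replaced by any $x\in K_h$. If the nominal pair is anchored, the *anchored* set consists of the anchored pairs in $\mathcal M_h$. There are three basic cases.

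- **Factors only.** Take $R_\phi=0$ and let $K_h$ be the convex hull of the nominal features. The anchored set equals the free set.
- **Features only.** Take $R_\psi=0$ and let $K_h$ be the set of vectors in $B\mathbb B$ that satisfy (1) against $\psi_h^\circ$. Again the two sets are equal.
- **Latent variable models.** Let $K_h$ be the probability simplex. Both the mixing weights and the emission distributions may be perturbed.

### 3.2 The Challenge of Validity: Optimal Transport

Both lower bounds use the following building block. Let $0<\alpha\le1/10$, $R_\phi=R_\psi=R\le\alpha^2/4$ and $R_\nu=0$. Split $\mathbb R^d$ into three blocks, the first of dimension one or two and the last of dimension one.

A *thin layer* is a step of the following form. Its state-action pairs are called rows and are indexed by $i$. Its next states come in pairs, a *live* state $s$ and a *twin* $\bar s$. Each of the two has base mass $w_s/2$, where $\sum_sw_s=1$. The vectors are

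$$\phi_i^\circ=(t_i,\ \alpha u_i,\ \alpha^2\ell_i),\qquad\psi_s^\circ=(\alpha^2\ell'_se_1,\ -\alpha v_s,\ 1),\qquad\psi^\circ_{\bar s}=2e_1-\psi_s^\circ .$$

Here $t_i$ has first coordinate $1$, $\|t_i\|\le\sqrt2$, $\|u_i\|\le1$, $\|v_s\|\le2$, and $\ell_i,\ell_s'\in[0,1]$. We require the *costs*

$$c_{is}:=\langle\phi^\circ_i,\psi^\circ_s\rangle=\alpha^2(\ell_i+\ell'_s-\langle u_i,v_s\rangle)$$

to be nonnegative. Since $\bar\psi^\circ=e_1$, the layer is valid for every $w$. It satisfies Assumption 1 with $B=3$.

For a perturbed pair, let $\eta_i$ be the last coordinate of $\phi_i-\phi_i^\circ$, and let $\xi_s$ be the first block of $\psi_s-\psi_s^\circ$. We call these the *shifts*, and put $\zeta=4\alpha R$.

**Lemma 1.**

1. Every pair in $\mathcal M_h$ satisfies $|\langle\phi_i,\psi_s\rangle-c_{is}-\eta_i-\langle t_i,\xi_s\rangle|\le\zeta$ for all rows $i$ and live $s$.
2. Suppose $|\eta_i|,\|\xi_s\|\le R$ and $c_{is}+\eta_i+\langle t_i,\xi_s\rangle\ge0$ for all $i,s$. Then some pair in $\mathcal M_h$ has these shifts, with zero error in part 1.

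*Proof.* Expand the inner product. The omitted terms total at most $(2\alpha+\alpha^2)R+(\alpha+\alpha^2)R+R^2\le\zeta$. For part 2, set $\phi_i=\phi_i^\circ+\eta_ie_d$, $\psi_s=\psi_s^\circ+(\xi_s,0,0)$ and $\psi_{\bar s}=2e_1-\psi_s$. Then $\bar\psi=e_1$, $\langle\phi_i,e_1\rangle=1$, and $\langle\phi_i,\psi_s\rangle=c_{is}+\eta_i+\langle t_i,\xi_s\rangle\in[0,2]$. ∎

A *terminal layer* with rewards $r(s)\in[0,1]$ has features $e_1+r(s)e_d$, reward vector $e_d$, and one next state with factor $e_1$. The adversary can lower all its rewards by $R$ simultaneously, and none by more.

**Proposition 1 (transport formula).** Take a thin layer with $t_i=1$ and zero reward. Follow it by a terminal layer that pays $1$ on live states and $0$ on twins. If $\pi$ induces the distribution $p$ on rows, then

$$0\le\tfrac12\Big(\sum_{i,s}p_iw_sc_{is}-\mathrm{OT}(p,w)\Big)-R-\widetilde V^\pi\le\zeta,$$

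where

$$\mathrm{OT}(p,w)=\max\Big\{\sum_ip_if_i+\sum_sw_sg_s:\ f_i+g_s\le c_{is},\ |f_i|,|g_s|\le R\Big\}.$$

*Proof.* The quantity $\widetilde V^\pi+R$ is the minimum of $\frac12\sum p_iw_s\langle\phi_i,\psi_s\rangle$ over $\mathcal M_1$. Lemma 1(2) with $(\eta,\xi)=(-f,-g)$ gives the left inequality. For any pair in $\mathcal M_1$, Lemma 1(1) shows that $f_i=-\min(\eta_i+\zeta,R)$ and $g_s=-\xi_s$ are feasible. It also gives $\langle\phi_i,\psi_s\rangle\ge c_{is}-f_i-g_s-2\zeta$, which proves the right inequality. ∎

The program $\mathrm{OT}$ is the Kantorovich dual with bounded potentials. The nominal value depends on $p$ and $w$ only through two $d$-dimensional means, whereas the robust value depends on the transport cost between them.

## 4 Robust Planning over Feature Domains

### 4.1 Algorithm Design

Every valid pair is anchored at the convex hull of its own features. The algorithm enumerates approximations of this hull, and treats the adversary's remaining choices as a shortest-path problem over mean features. Let $\tau=\varepsilon/(CB^{10}H^2)$ with $C$ large.

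**Domains.** In the anchored case, let $\mathcal K_h=\{K_h\}$ and $\sigma=0$. In the free case, let $\sigma=3B\tau$, and let $\mathcal K_h$ contain all sets $(P+2\tau\mathbb B)\cap B\mathbb B$, where $P$ is the convex hull of at most $(9B/\tau)^{d/2}$ points of a fixed $\tau$-net of $B\mathbb B$. For $K\in\mathcal K_h$ define

$$\begin{aligned}
\Phi_K(s,a)&=\{\phi\in K:\ \|\phi-\phi^\circ_h(s,a)\|\le R_\phi\},\\
\Psi_K(s')&=\{\psi:\ \|\psi-\psi_h^\circ(s')\|\le R_\psi,\ \langle x,\psi\rangle\ge-\sigma\ \ \forall x\in K\},\\
E_K&=\{e\in B\mathbb B:\ |\langle x,e\rangle-1|\le\sigma\ \ \forall x\in K\}.
\end{aligned}$$

Discard $K$ if any of these sets is empty. Add a dummy step $0$ with $K=\Psi_K=E_K=\{e_1\}$, and a dummy step $H+1$ with $K=\Phi_K=\{0\}$. Fix a $\tau$-net $X_K\subseteq K$ of each domain, and a $\tau$-net $U$ of the unit ball of $\mathbb R^{2d}$.

**Tests.** For $0\le h\le H$, a *test* is a tuple $\theta=(K,x,K',\omega,\lambda)$ with $K\in\mathcal K_h$, $x\in X_K$, $K'\in\mathcal K_{h+1}$ and $(\omega,\lambda)\in U$. For $s\in\mathcal S_{h+1}$ set

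$$J^\pi_\theta(s)=\min_{\psi\in\Psi_K(s)}\Big[(\langle x,\psi\rangle+\sigma)\sum_a\pi_{h+1}(a|s)\min_{\phi\in\Phi_{K'}(s,a)}\langle\omega,\phi\rangle+\langle\lambda,\psi\rangle\Big].\tag{2}$$

Then $|J^\pi_\theta|\le3B^3$. Let $T^\pi(\theta)=\mathbb E_{s\sim q_h}J_\theta^\pi(s)$.

**Policy evaluation.** Any table $T$ indexed by tests defines a layered graph. Its nodes at step $h$ are the pairs $(K,x)$ with $K\in\mathcal K_h$ and $x\in X_K$. Such a node costs $\langle x,\nu_h^\circ\rangle-R_\nu\|x\|$, and the dummy nodes cost zero. There is an edge from $(K,x)$ to $(K',x')$ when

$$T(K,x,K',\omega,\lambda)\le\langle\omega,x'\rangle+\max_{e\in E_K}\langle\lambda,e\rangle+6B^2\tau\qquad\forall(\omega,\lambda)\in U.\tag{3}$$

Let $W(T)$ be the least cost of a path from step $0$ to step $H+1$, or $+\infty$ if there is none.

**Candidate policies.** A sequence $\theta_1,\theta_2,\dots$ of tests at step $h$ generates stage policies on $\mathcal S_{h+1}$ by natural policy gradient updates. Start from the uniform policy $\pi^1$. Let $\psi^k(s)$ be the least-norm minimizer in (2) for $(\theta_k,\pi^k)$. Using the components of $\theta_k$, set

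$$Q^k(s,a)=(\langle x,\psi^k(s)\rangle+\sigma)\min_{\phi\in\Phi_{K'}(s,a)}\langle\omega,\phi\rangle,\qquad\pi^{k+1}(a|s)\propto\pi^k(a|s)\,e^{\tau Q^k(s,a)/(4B^6)}.$$

Let $\Pi$ be the set of policies in which each stage is generated by at most $L=\lceil8B^6\tau^{-2}\log(2A)\rceil$ tests. This class does not depend on the base distributions.

> **Algorithm 1.**
> 1. Draw $n$ states from each of $q_0,\dots,q_H$.
> 2. For each $\pi\in\Pi$, compute the empirical table $\widehat T^\pi$ and the value $W(\widehat T^\pi)$.
> 3. Return a maximizer $\hat\pi$ and its value $\hat v$.

### 4.2 Computational Considerations

Nets of $B\mathbb B$ with $(CB/\tau)^d$ points can be built greedily from a grid, and projecting such a net onto $K$ gives $X_K$. All remaining subproblems are convex programs over explicit subsets of $\mathbb R^d$, and we count each as one operation. Only the discarding of domains reads every state, and the anchored case does not need it.

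## 5 Theoretical Analysis

**Theorem 1 (samples).** There is an absolute constant $\varepsilon_0>0$ with the following property. Let $d\ge4$, $0<\varepsilon\le\varepsilon_0$ and

$$N=\big\lfloor\tfrac12(4\varepsilon_0/\varepsilon)^{(d-3)/2}\big\rfloor\ \ge\ 2^{d-4}.$$

There is a family of free instances with a common nominal representation, $H=A=2$, $B=3$, $R_\phi=R_\psi=25\varepsilon$ and $S=10N+1$, such that:

1. Every planner that uses at most $N/2$ samples fails, on some member and with probability at least $1/2$, to return an $\varepsilon$-optimal policy.
2. Every policy class that contains an $\varepsilon$-optimal policy for each member has at least $e^{N/8}$ elements.

At $\varepsilon=\varepsilon_0$ the rank is $O(\log S)$, yet $\Omega(S)$ samples are needed. Part 2 also rules out policies described by $\mathrm{poly}(d)$ bits, such as softmax-linear policies with polynomial precision. For comparison, the nominal optimal policy always has robust suboptimality $O(H^2B^3R)$, where $R$ is the largest radius.

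**Theorem 2 (time).** Consider free instances given in full, with $H=3$, one action, $B=3$ and $R_\phi=R_\psi\le1/24$. Computing the robust value to additive error $\varepsilon$ is NP-hard in each of two regimes:

1. $d\ge3$ is fixed and $1/\varepsilon$ is polynomial in $S$;
2. $\varepsilon$ and the radius are suitable absolute constants and $d=O(\log S)$.

Under ETH, there is an absolute $c>0$ such that neither regime admits running time $\exp(\varepsilon^{-cd})$ times a polynomial in the input size.

**Theorem 3 (upper bounds).** Let $0<\varepsilon,\beta\le1/2$, and let Assumption 1 hold. In the free case, assume also that $R_\phi=R_\psi\le1/(8B)$. Put

$$\Gamma=d\log(1/\tau)\quad\text{(anchored)},\qquad\Gamma=(CB/\tau)^{d/2}\log(1/\tau)\quad\text{(free)}.$$

Each of the following holds with probability at least $1-\beta$.

1. With $\mathrm{poly}(B,H)\log(2A)\log(1/\beta)\,\Gamma/\varepsilon^4$ samples, Algorithm 1 satisfies $\widetilde V^{\hat\pi}\ge\widetilde V^*-\varepsilon$ and $|\hat v-\widetilde V^*|\le\varepsilon$. It takes $SA\,e^{O(HL\Gamma)}\log(1/\beta)$ operations.
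2. For any given policy $\pi$, $\mathrm{poly}(B,H)\log(1/\beta)\,\Gamma/\varepsilon^2$ samples give $|W(\widehat T^\pi)-\widetilde V^\pi|\le\varepsilon$. This takes $SA\,e^{O(\Gamma)}\log(1/\beta)$ operations.

For $d\le2$, the anchored value of $\Gamma$ also suffices in the free case.

The hard instances satisfy the hypotheses of Theorem 3. So the exponent of $1/\varepsilon$ in the free sample complexity lies between $d/2-3/2$ and $d/2+4$, and evaluation passes from polynomial time to NP-hard exactly at rank three.

**Proof sketch.**

*Step 1: Transport hides many bits.* On well-separated points, $\mathrm{OT}(p,w)=R\|p-w\|_1$. A robust policy must therefore reproduce the unknown distribution $w$ on exponentially many points.

*Step 2: Two transport problems multiply.* We balance two consecutive thin layers so that all first-order gains cancel. What remains is a bilinear form in their potentials, and it encodes Max-Cut.

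*Step 3: Approximate validity can be repaired.* Given the domains, the attainable mean features form a convex set that the tests describe. Each path therefore yields a nearly valid model, which is close to a member of the ambiguity set. Concavity of (2) in the policy shows that $\Pi$ is rich enough.

Appendices A, B and C give the complete proofs.

## 6 Conclusion

Free duple perturbation costs one more exponential in the rank than either perturbation alone, in both samples and time. The cost comes from letting the adversary choose the convex hull of the features, and it disappears when the feature domain is fixed.

Several questions remain open: the additive constant in the sample exponent, the rate as $\varepsilon\to0$ at a fixed radius, and the free case at large radii. Theorem 2 concerns the robust value, and we have not proved the same time bound for producing a policy without its value.

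## A The Sample Lower Bound

**Lemma 2 (packing).** For $k\ge2$ and $0<\delta\le1/8$, there are at least $(4\delta)^{-(k-1)}$ unit vectors in $\mathbb R^k$ that, together with their negatives, are pairwise at distance at least $\delta$. If $1/\delta$ is an integer, they can be taken rational and constructed in time $(1/\delta)^{O(k)}$.

*Proof.* The lattice $(\delta/\lceil\sqrt k\rceil)\mathbb Z^{k-1}$ has at most $(C/\delta)^{k-1}$ points in the ball of radius $1/2$. Greedily choose a maximal $\delta$-separated subset of them. Rounding toward zero shows that this subset is a $2\delta$-net of the ball. By volume, it has at least $(4\delta)^{-(k-1)}$ points.

Now apply $x\mapsto(2x,1-\|x\|^2)/(1+\|x\|^2)$. This map multiplies $\|x-x'\|$ by $2/\sqrt{(1+\|x\|^2)(1+\|x'\|^2)}\ge1$. Every image is a unit vector with last coordinate at least $3/5$, which separates it from all the negatives. ∎

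*Proof of Theorem 1.* Set $\varepsilon_0=16000^{-2}$, $\alpha=1/200$, $\delta=2000\sqrt\varepsilon$ and $R=\alpha^2\delta^2/4=25\varepsilon$. Lemma 2 with $k=d-2$ supplies vectors $u_{j,a}$ for $j\in[N]$ and $a\in\{0,1\}$.

Use the MDP of Proposition 1 with $\ell=\ell'=1/2$. The initial state is uniform on the pairs $(j,\pm)$. Rows and live states are both indexed by $(j,\pm,a)$, and carry the vector $\pm u_{j,a}$. For a hidden string $z\in\{0,1\}^N$, put

$$w_{(j,\pm,a)}=\frac3{8N}\ \text{ if }a=z_j,\qquad w_{(j,\pm,a)}=\frac1{8N}\ \text{ otherwise}.$$

The nominal representation does not depend on $z$.

The cost $\alpha^2\|u-v\|^2/2$ vanishes on the diagonal and is at least $2R$ elsewhere. Only the diagonal constraints of $\mathrm{OT}$ matter, so $\mathrm{OT}(p,w)=R\|p-w\|_1$. Also $\sum_sw_sv_s=0$, so $\sum p_iw_sc_{is}=\alpha^2$ for every policy. Define

$$\mathrm{err}_j(\pi)=\tfrac12\sum_\pm\big|\pi(z_j\mid j,\pm)-\tfrac34\big|,\qquad\mathrm{err}(\pi)=\frac1N\sum_j\mathrm{err}_j(\pi)=\tfrac12\|p-w\|_1 .$$

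Some policy has zero error, so Proposition 1 gives

$$\widetilde V^*-\widetilde V^\pi\ge R\,(\mathrm{err}(\pi)-1/50).$$

Hence a policy with $\mathrm{err}(\pi)\ge1/16$ is not $\varepsilon$-optimal. For fixed $\pi$, the two possible values of $\mathrm{err}_j(\pi)$, one for each $z_j$, sum to at least $1/2$. So one of them is at least $1/4$.

Draw $z$ uniformly. Every informative sample can be simulated from one draw $s\sim w$. For $q_1$, output $s$ or $\bar s$ by a fair coin. For row $i$, output $s$ with probability $c_{is}/2$ and $\bar s$ otherwise.

After at most $N/2$ draws, some $N'\ge N/2$ indices $j$ have not appeared. Given the draws and the planner's randomness, their bits are independent and uniform. The number of indices with $\mathrm{err}_j\ge1/4$ therefore dominates $\mathrm{Bin}(N',1/2)$, which is at least $N/4$ with probability at least $1/2$. Averaging over $z$ proves part 1.

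A fixed policy is $\varepsilon$-optimal with probability at most $\Pr[\mathrm{Bin}(N,1/2)<N/4]\le e^{-N/8}$. A union bound proves part 2. ∎

## B The Computational Lower Bound

### B.1 Two Thin Layers

Fix $\delta\in(0,1/2]$ and $R=\alpha^2\delta^2/24$. We build an MDP with one action and three steps. Vectors in the middle block are padded with zeros as needed.

**Step 1** is a thin layer with zero reward, costs at most $2\alpha^2$, and $\bar c_s:=\sum_i\rho_ic_{is}>0$. Put $\bar c=\sum_sw_s\bar c_s\le2\alpha^2$. For a pair in $\mathcal M_1$, let $P$ be the law of the second state, and let $P^\circ$ be its nominal law. For live $s$, define $\Delta_s$ by

$$P(s)=w_s(\bar c_s+\Delta_s)/2 .$$

**Step 2** uses a $\delta$-separated set $\mathcal Y$ of vectors with norms in $[1/2,1]$, and a map $y(\cdot)$ from the live states of $\mathcal S_2$ onto $\mathcal Y$. Set $y(\cdot)=0$ on twins. The step is a thin layer in which row $s$ has $t=1$, $u=y(s)$ and $\ell=\|y(s)\|^2/2$. Its live next states are the points $y\in\mathcal Y$, with $v=y$, $\ell'=\|y\|^2/2$ and weight

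$$w'_y=\sum_{s:\,y(s)=y}w_s\bar c_s/\bar c .$$

Its cost $\alpha^2\|y(s)-y\|^2/2$ is zero if $y(s)=y$, and at least $2R$ otherwise. Its reward vector is $e_d$, so the nominal reward is $r_s=\alpha^2\|y(s)\|^2/2$.

**Step 3** is a terminal layer that pays $\bar c$ on live states and $0$ on twins.

**Lemma 3.** Let $V^\circ$ be the nominal value. Then

$$\widetilde V=V^\circ-2R+\tfrac12\min\sum_{s\text{ live}}w_s\Delta_s\,(r_s+\lambda_{y(s)})\pm O(\alpha^3R),$$

where the minimum is over pairs in $\mathcal M_1$ and over $\lambda\in[0,2R]^{\mathcal Y}$.

*Proof.* Fix a perturbed model. Then $\|P-P^\circ\|_1=O(R)$, and the live states have total $P$-mass $O(\alpha^2)$. Let $\eta',\xi'$ be the shifts at step 2, and put $\lambda_y=R-\xi'_y$.

By Lemma 1, $\eta'_s\ge-\xi'_{y(s)}-\zeta$ on live rows, while $\eta'_s\ge-R$ on all rows. So the expected reward at step 2 is at least

$$-R+\sum_{s\text{ live}}P(s)(r_s+\lambda_{y(s)})-O(\alpha^3R).\tag{4}$$

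Let $c'_s\le2\alpha^2$ be the $w'$-average of the step-2 costs in row $s$. By Lemma 1 again, the expected reward at step 3 is at least

$$-R+\frac{\bar c}2\Big(\sum_{s\in\mathcal S_2}P(s)(c'_s+\eta'_s)+\sum_yw'_y\xi'_y-\zeta\Big).$$

Use $\eta'_s\ge-R$ and the definition of $w'$, and replace $P$ by $P^\circ$ in front of $c'_s$ at a cost of $O(\alpha^4R)$. This gives the lower bound

$$-R+\frac{\bar c}2\sum_{s\in\mathcal S_2}P^\circ(s)c'_s-\sum_{s\text{ live}}P^\circ(s)\lambda_{y(s)}-O(\alpha^3R).\tag{5}$$

Since $V^\circ=\sum_sP^\circ(s)(r_s+\bar c\,c'_s/2)$, adding (4) and (5) proves one direction.

Conversely, given $\lambda$, take $\xi'_y=R-\lambda_y$. Take $\eta'_s=-\xi'_{y(s)}$ on live rows and $\eta'_s=-R$ on twins. Lemma 1(2) realizes these shifts. Lower all terminal rewards by $R$. Now $\sum_sP(s)\eta'_s=-R+O(\alpha^2R)$, so both (4) and (5) are tight up to $O(\alpha^3R)$. ∎

### B.2 Rank Three

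Let $G$ be a graph with $m$ edges and no isolated vertices. Let $\mathrm{mc}(G)$ be the largest fraction of its edges in a cut. Let $\Lambda$ be its signed vertex-edge incidence matrix, padded with zeros to size $n\times n$ with $n=2m$. Then

$$\max_{x,x'\in[-1,1]^n}x^\top\Lambda x'=2m\cdot\mathrm{mc}(G).$$

Extend $\Lambda$ to indices in $\{\pm1,\dots,\pm n\}$ so that it is odd in each index. Put $\delta=1/(2n)$ and $u_i=\mathrm{sign}(i)(n+|i|)/(2n)$.

At step 1, $\rho$ is uniform on the $2n$ rows, and row $i$ has $(t,u,\ell)=(1,u_i,u_i^2/2)$. The live states are the pairs $(i,j)$, with

$$v=u_i,\qquad\ell'=u_i^2/2,\qquad w_{ij}=\frac{2+\Lambda_{ij}}{8n^2},\qquad y(i,j)=u_j .$$

Let $\bar\eta=\sum_i\rho_i\eta_i$. The cost between row $i$ and state $(i,j)$ is zero, and all other costs are at least $2R$. Lemma 1(1) thus gives $\Delta_{ij}\ge\bar\eta-\eta_i-2\zeta$. For every $\eta\in[-R,R]^{2n}$, Lemma 1(2) with $\xi_{ij}=-\eta_i$ attains $\Delta_{ij}=\bar\eta-\eta_i$.

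The coefficients $r+\lambda$ in Lemma 3 lie in $[0,\alpha^2]$, so we may substitute this value at a cost of $O(\alpha^3R)$. Since $\Lambda$ is odd and $r_j=\alpha^2u_j^2/2$ is even,

$$\tfrac12\sum_{i,j}w_{ij}(\bar\eta-\eta_i)(r_j+\lambda_j)=\frac1{16n^2}\sum_{i,j>0}\Lambda_{ij}(\eta_i-\eta_{-i})(\lambda_{-j}-\lambda_j).$$

Both differences range freely over $[-2R,2R]$. Therefore

$$\widetilde V=V^\circ-2R-\frac{R^2}{2n^2}\,m\cdot\mathrm{mc}(G)\pm O(\alpha^3R).\tag{6}$$

Choose $\alpha=c/n^4$ so that the last term is at most $\varepsilon:=R^2/(10n^2)=\Theta(m^{-22})$. An $\varepsilon$-approximation of $\widetilde V$ then determines the integer $m\cdot\mathrm{mc}(G)$.

### B.3 A Constant Gap in Higher Rank

Let $d\ge2k+4$, and suppose Lemma 2 supplies at least $4m$ unit vectors in $\mathbb R^k$. Give each vertex $i$ its own vector $u_i$, and put $g_i=\deg(i)/(2m)$. Step 1 has $\ell=\ell'=1/2$ and the following rows.

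| Row | $t$ | $u$ | $\rho$ |
|---|---|---|---|
| $i+$ | $(1,1)$ | $(u_i,0,0)$ | $3g_i/8$ |
| $i-$ | $(1,-1)$ | $(0,u_i,0)$ | $3g_i/8$ |
| $0$ | $(1,0)$ | $(0,0,1)$ | $1/4$ |

There are two kinds of live states.

- Each of the $2m$ oriented edges $(i,j)$ has $v=(u_i,u_j,0)$ and weight $1/(4m)$. Its cost is zero on rows $i+$ and $j-$.
- Each vertex $i$ has $v=(u_i,u_i,1)$ and weight $g_i/2$. Its cost is zero on rows $i+$, $i-$ and $0$.

All other costs lie in $[12R,2\alpha^2]$. Assign distinct vectors $y(s)$ from Lemma 2 to the live states, of which there are at most $4m$. Minimizing over $\lambda$ in Lemma 3 gives

$$\widetilde V=V^\circ-2R+\min\sum_sw_sF(\Delta_s)\pm O(\alpha^3R),\qquad F(x)=\alpha^2x/4-Rx_- .$$

**Lemma 4.** $\widetilde V=V^\circ-2R-R^2\,\mathrm{mc}(G)/4\pm O(\alpha^3R)$.

*Proof.* For the upper bound, let $\chi_i\in\{\pm1\}$ describe a maximum cut. Take

$$\eta_{i\pm}=\pm R\chi_i,\qquad\eta_0=0,\qquad\xi_{(i,j)}=-\tfrac R2(\chi_i-\chi_j,\ \chi_i+\chi_j),\qquad\xi_i=(0,-R\chi_i).$$

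Every zero-cost constraint of Lemma 1(2) holds with equality, and the others are slack. We get $\Delta_{(i,j)}=-R(\chi_i-\chi_j)/2$ and $\Delta_i=0$. Hence $\sum_sw_sF(\Delta_s)=-R^2\,\mathrm{mc}(G)/4$.

For the lower bound, take any pair in $\mathcal M_1$ and put

$$Z_i=\tfrac12(\eta_{i+}+\eta_{i-}),\qquad D=\sum_ig_i|Z_i-\eta_0|,\qquad\bar\eta=\tfrac14\eta_0+\tfrac34\sum_ig_iZ_i .$$

The $\rho$-average of $t$ is $(1,0)$. So $\Delta_s$ is within $\zeta$ of $\bar\eta$ plus the first coordinate of $\xi_s$. Average the zero-cost constraints of the $+$ and $-$ rows, and for a vertex also use row $0$. This gives $\Delta_s\ge\Delta_s^*-2\zeta$, where

$$\Delta^*_{(i,j)}=\bar\eta-Z_j-\tfrac12(\eta_{i+}-\eta_{j+}),\qquad\Delta_i^*=\bar\eta-\min(Z_i,\eta_0).$$

Each endpoint of a uniform oriented edge has law $g$, and $2\min(Z_i,\eta_0)=Z_i+\eta_0-|Z_i-\eta_0|$. Hence $\sum_sw_s\Delta^*_s=D/4$.

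Since $|\bar\eta-\eta_0|\le D$, we have $(\Delta_i^*)_-\le D$ at each vertex. Over a uniform oriented edge,

$$\mathbb E(\Delta^*_{(i,j)})_-\le2D+\tfrac14\mathbb E|\eta_{i+}-\eta_{j+}|\le2D+\tfrac R2\,\mathrm{mc}(G).$$

The last step holds because a convex function on a cube is maximized at a corner. As $\alpha^2\ge24R$,

$$\sum_sw_sF(\Delta_s^*)\ge\Big(\frac{\alpha^2}{16}-\frac{3R}2\Big)D-\frac{R^2}4\mathrm{mc}(G)\ge-\frac{R^2}4\mathrm{mc}(G).$$

Finally, $F$ is increasing and $\alpha^2$-Lipschitz, so replacing $\Delta^*$ by $\Delta$ loses only $O(\alpha^3R)$. ∎

*Proof of Theorem 2.* For some absolute $\gamma>0$, computing $\mathrm{mc}(G)$ to additive error $\gamma$ is NP-hard [22, 23]. ETH [24] excludes time $2^{o(n)}$ for 3-SAT on $n$ variables. Since the reduction has polynomial size, ETH also excludes time $\exp(O(m^{c_0}))$ for this approximation, for some absolute $c_0>0$.

In Lemma 4 we have $\alpha^3R/R^2=24\alpha/\delta^2$. Take $\alpha=c_1\delta^2$, with a rational $c_1$ small enough that the error term is at most $\varepsilon:=\gamma R^2/8=\Theta(\delta^{12})$. An $\varepsilon$-approximation of $\widetilde V$ then gives $\mathrm{mc}(G)$ to within $\gamma$. We choose the remaining parameters as follows.

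- For fixed $3\le d\le7$, use (6). Here $\varepsilon^{-d}=O(m^{154})$.
- For fixed $d\ge8$, take $k=\lfloor d/2\rfloor-2$ and $1/\delta=4\lceil(4m)^{1/(k-1)}\rceil$. Since $d\le9(k-1)$, we get $\varepsilon^{-d}\le C^dm^{108}$.
- For regime 2, take $\delta=1/8$, $k=1+\lceil\log_2(4m)\rceil$ and $d=2k+4$. Then $R$ and $\varepsilon$ are absolute constants, and $\varepsilon^{-d}=m^{O(1)}$.

In every case the instance and $V^\circ$ are rational and computable in polynomial time, which proves NP-hardness. For a small absolute $c$, we have $\varepsilon^{-cd}=o(m^{c_0})$ in every case, which proves the ETH bound. ∎

### B.4 Uniform Base Distributions

Splitting a state into identical copies does not change the robust value of a policy that treats the copies alike. Any perturbation lifts to the copies. Conversely, merge the copies by averaging their factors according to base mass, and their features according to visitation probability. This preserves the radii, validity and all mean features.

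For Theorem 1, split the states until the base distributions are uniform, and label the states of $\mathcal S_2$ at random. Let the planner learn the representation by inspecting states of its choice. Inspecting a new state of $\mathcal S_2$ is a draw without replacement. With enough copies, such draws are arbitrarily close in total variation to independent samples. So $\Omega(N)$ inspections are needed for success probability $2/3$.

For Theorem 2, $\rho$ and $w$ have common denominators of polynomial size. Round $w'$ to a positive distribution with such a denominator, with $\ell_1$ error at most $\alpha$. With $V^\circ$ recomputed, this changes (5) by $O(\alpha^3R)$. Polynomially many copies then make all base distributions uniform and all layers equally large.

## C Analysis of Algorithm 1

In this appendix, $\mathcal M_h$ denotes whichever ambiguity set is in use. A pair *fits* $K$ if $\phi(s,a)\in\Phi_K(s,a)$ and $\psi(s')\in\Psi_K(s')$ everywhere. The distance between two pairs is the largest Euclidean distance between corresponding vectors.

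### C.1 Covering and Repair

**Lemma 5 (covering).** Every pair in $\mathcal M_h$ fits some $K\in\mathcal K_h$ with $\bar\psi\in E_K$. The number of tests is $e^{O(\Gamma)}$.

*Proof.* The anchored case is immediate. In the free case, let $K_0$ be the convex hull of the pair's features. We follow [17, 18].

Take a $2\sqrt{B\tau}$-net $\{y_j\}$ of the sphere of radius $2B$, with at most $(9B/\tau)^{d/2}$ points. Let $p_j$ be the projection of $y_j$ onto $K_0$. Given a unit vector $u$, let $p$ maximize $\langle u,\cdot\rangle$ on $K_0$. Choose $t\ge B$ so that $y=p+tu$ lies on the sphere, and let $y_j$ be the nearest net point. Since $\langle y_j-p_j,p-p_j\rangle\le0$,

$$t\langle u,p-p_j\rangle\le\langle y-y_j,p-p_j\rangle-\|p-p_j\|^2\le\tfrac14\|y-y_j\|^2\le B\tau .$$

Thus $K_0\subseteq\mathrm{conv}\{p_j\}+\tau\mathbb B$. Rounding the $p_j$ to the $\tau$-net gives a domain $K$ with $K_0\subseteq K\subseteq K_0+3\tau\mathbb B$. The conditions (1) hold on $K_0$, so they hold on $K$ up to $3B\tau=\sigma$.

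There are at most $(CB/\tau)^{3d}\max_h|\mathcal K_h|^2$ tests per step, which gives the count. ∎

For $d\le2$, the set $K_0$ lies in the hyperplane $\langle x,\bar\psi\rangle=1$, so it is a segment. Polytopes with two vertices then suffice, which gives the last claim of Theorem 3.

**Lemma 6 (repair).** Suppose a pair fits $K\in\mathcal K_h$ and $\mathrm{dist}(\bar\psi,E_K)\le\kappa$, where $\kappa\ge\tau$. Then it is within distance $64B^2\kappa$ of a pair in $\mathcal M_h$.

*Proof.* *Anchored case.* Choose $z$ with $\|z\|\le\kappa$ and $\bar\psi+z\in E_K$, and set

$$\psi'=\frac{\psi+z+B\kappa\,\bar\psi^\circ}{1+B\kappa}.$$

For $x\in K$ we have $\langle x,\psi'(s')\rangle\ge0$ and $\langle x,\bar\psi'\rangle=1$. Each vector has moved by at most $3B^2\kappa$. Now shrink $\psi'$ toward $\psi^\circ$ by the factor $R_\psi/(R_\psi+3B^2\kappa)$. This restores the radius, keeps the pair anchored, and moves each vector by at most another $3B^2\kappa$.

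*Free case.* Write $R$ for the common radius. The pair violates each condition in (1) by at most $\vartheta=4B\kappa$. If $R\le8B\vartheta$, take the nominal pair. Otherwise put $t=8B\vartheta/R<1$, $\phi_t=(1-t)\phi+t\phi^\circ$ and $\psi_t=(1-t)\psi+t\psi^\circ$. Then

$$\langle\phi_t,\psi_t\rangle=(1-t)\langle\phi,\psi\rangle+t\langle\phi^\circ,\psi^\circ\rangle-t(1-t)\langle\phi-\phi^\circ,\psi-\psi^\circ\rangle .$$

By this identity and its average over $q_h$, the new pair violates (1) by at most $\vartheta+tR^2$. Since $R\le1/(8B)$, this is at most $\vartheta':=tR/(4B)\le1/2$. Set

$$\phi'=\frac{\phi_t}{\langle\phi_t,\bar\psi_t\rangle},\qquad\psi'=\frac{\psi_t+2\vartheta'\bar\psi_t}{1+2\vartheta'}.$$

We have $\bar\psi'=\bar\psi_t$, $\langle\phi',\bar\psi_t\rangle=1$ and $\langle\phi',\psi_t\rangle\ge-2\vartheta'$, so this pair is valid. The last step moves each vector by at most $4B\vartheta'=tR$, which is the room created by shrinking. The pair therefore lies in $\mathcal M_h$, at distance at most $2tR=64B^2\kappa$ from the original. ∎

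### C.2 Paths and Models

**Lemma 7.** For every policy $\pi$ and table $T$:

1. If $T\le T^\pi+\tau$ entrywise, then $W(T)\le\widetilde V^\pi+HB\tau$.
2. If $T\ge T^\pi-2\tau$ entrywise, then $W(T)\ge\widetilde V^\pi-O(H^2B^{10}\tau)$.

*Proof.* Write $\phi_h^\pi(s)=\sum_a\pi_h(a|s)\phi_h(s,a)$. In a valid model, the mean features $x_h=\mathbb E\,\phi_h(s_h,a_h)$ satisfy

$$x_{h+1}=\mathbb E_{s\sim q_h}\big[\langle x_h,\psi_h(s)\rangle\,\phi^\pi_{h+1}(s)\big],\tag{7}$$

with $x_0=\psi_0=e_1$ and $\phi_{H+1}=0$. The return is $\sum_{h=1}^H\langle x_h,\nu_h\rangle$.

*Part 1.* Take a worst-case model for $\pi$, with domains $K_h$ from Lemma 5. Round each $x_h\in K_h$ to $\hat x_h\in X_{K_h}$. Insert the model's own vectors into (2) and use (7). This gives

$$T^\pi(K_h,\hat x_h,K_{h+1},\omega,\lambda)\le\langle\omega,\hat x_{h+1}\rangle+\langle\lambda,\bar\psi_h\rangle+B(B\tau+\sigma)+\tau .$$

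So (3) holds for $T$, and the nodes $(K_h,\hat x_h)$ form a path. Node costs are $B$-Lipschitz, so the path costs at most $\widetilde V^\pi+HB\tau$.

*Part 2.* Take any path $(K_h,\hat x_h)$. Let $Z_h\subset\mathbb R^{2d}$ be the set of all vectors

$$\mathbb E_{s\sim q_h}\big[\big((\langle\hat x_h,\psi_h(s)\rangle+\sigma)\,\phi^\pi_{h+1}(s),\ \psi_h(s)\big)\big]$$

with $\psi_h(s)\in\Psi_{K_h}(s)$ and $\phi_{h+1}(s,a)\in\Phi_{K_{h+1}}(s,a)$.

This compact set is convex. To mix two selections in proportions $t$ and $1-t$, mix their factors in these proportions. At each $s$, mix their features with the proportions reweighted by the respective nonnegative numbers $\langle\hat x_h,\psi_h(s)\rangle+\sigma$. If both resulting weights vanish, use either selection.

The test value $T^\pi$ equals $\min_{z\in Z_h}\langle(\omega,\lambda),z\rangle$. Put $D_h=Z_h-(\{\hat x_{h+1}\}\times E_{K_h})$, a convex set of vectors of norm at most $5B^3$. By (3), $\min_{z\in D_h}\langle u,z\rangle\le8B^2\tau$ for all $u\in U$. Hence this minimum is at most $\kappa:=13B^3\tau$ on the whole unit ball. By separation, $\mathrm{dist}(0,D_h)\le\kappa$.

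For each $h$, fix a selection $(\psi_h,\phi_{h+1})$ that witnesses this. Different values of $h$ involve disjoint parameters. Each pair $(\phi_h,\psi_h)$ then fits $K_h$ and has $\mathrm{dist}(\bar\psi_h,E_{K_h})\le\kappa$. Repair these pairs by Lemma 6, and choose $\nu_h$ so that $\langle\hat x_h,\nu_h\rangle$ equals the node cost. The resulting model lies in the ambiguity set. The vectors $\hat x_h$ satisfy its recursion (7) up to an error of

$$\kappa+\sigma B+128B^4\kappa=O(B^7\tau).$$

In this model, let $\omega_h=\nu_h+\mathbb E_{q_h}[\psi_hV^\pi_{h+1}]$ and $\omega_{H+1}=0$. Then $V_h^\pi=\langle\phi_h^\pi,\omega_h\rangle$. Since the model is valid and its rewards are at most $B^2$ in absolute value, $\|\omega_h\|\le HB^3$. Therefore

$$\langle\hat x_h,\omega_h\rangle=\langle\hat x_h,\nu_h\rangle+\langle\hat x_{h+1},\omega_{h+1}\rangle\pm O(HB^{10}\tau).$$

Likewise, the return of $\pi$ is $\langle\hat x_1,\omega_1\rangle\pm O(HB^{10}\tau)$. Telescoping shows that the path cost is within $O(H^2B^{10}\tau)$ of this return, which is at least $\widetilde V^\pi$. ∎

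### C.3 Policy Compression

**Lemma 8.** For every policy $\pi$, some $\pi'\in\Pi$ satisfies $T^{\pi'}\ge T^\pi-\tau$ entrywise.

*Proof.* Tests at step $h$ involve only the stage policy $\pi_{h+1}$, so we treat one stage at a time. Suppose no candidate works. Then for $k=1,\dots,L$ we can successively choose tests with $T^\pi(\theta_k)-T^{\pi^k}(\theta_k)>\tau$. Using $\psi^k(s)$ as a feasible point in (2) gives

$$J^\pi_{\theta_k}(s)-J^{\pi^k}_{\theta_k}(s)\le\langle Q^k(s,\cdot),\ \pi(\cdot|s)-\pi^k(\cdot|s)\rangle .$$

Exponentiated gradient with step size $b$, and gains at most $G$ in absolute value, has regret at most $(\log A)/b+bLG^2/2$ over $L$ rounds [25]. Here $G=2B^3$ and $b=\tau/G^2$, so the regret is at most $L\tau$ at every state. Summing over $k$ and averaging over $q_h$ gives a contradiction. ∎

### C.4 Proof of Theorem 3

Each stage has $e^{O(L\Gamma)}$ candidates, fixed before sampling. Take $n=CB^6\tau^{-2}(L\Gamma+\log(H/\beta))$. By Hoeffding's inequality and a union bound, with probability at least $1-\beta$ we have $|\widehat T^\pi-T^\pi|\le\tau$ for all tests and all $\pi\in\Pi$.

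Apply Lemma 8 to an optimal policy $\pi^*$ to obtain $\pi'\in\Pi$. Then $\widehat T^{\pi'}\ge T^{\pi^*}-2\tau$, and Lemma 7 gives

$$\widetilde V^*-O(H^2B^{10}\tau)\le W(\widehat T^{\pi'})\le\hat v\le\widetilde V^{\hat\pi}+HB\tau\le\widetilde V^*+HB\tau .$$

The choice of $\tau$ proves the accuracy claims in part 1. For part 2, the union bound runs over the tests alone, and both parts of Lemma 7 apply to the given policy.

Building the domains, one table and one shortest path takes $SA\,e^{O(\Gamma)}\log(1/\beta)$ operations in part 2. Part 1 runs the same procedure, with its larger sample, on $|\Pi|=e^{O(HL\Gamma)}$ policies. This gives the stated running times. ∎
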